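# Record-level schema matching on streams: optimal sample sizes when no attribute dominates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two data streams have the same distribution of records, except that the attributes have been reordered and their values renamed. We ask how many records must be sampled to find, with probability $1-\delta$, a translation of whole records that is accurate up to $\varepsilon$ in total variation. Let $N$ be the number of possible records, $n$ the size of the largest attribute domain, and $G$ the set of translations. Suppose that there are at least two attributes, that none dominates ($N/n\ge\min\{\sqrt N,\log_2^{40}N\}$), and that $\varepsilon,\delta$ are below absolute constants. We prove that the optimal sample size is
$$\Theta\left(\frac{N^{2/3}(n+\log(1/\delta))^{1/3}}{\varepsilon^{4/3}}+\frac{\sqrt{N\log(|G|/\delta)}+\log(1/\delta)}{\varepsilon^2}\right),$$
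with constants independent of the number of attributes. For fixed $\varepsilon$ and $\delta$, unknown names therefore cost a factor $n^{1/3}$ over comparing two streams with known names. An optimal two-sample test with a union bound pays $\log^{1/3}|G|$. Our algorithm enumerates $G$, and its optimality concerns the sample size only.

## 1. Introduction

Databases that are to be integrated often use different codes for the same things. A matcher then has to find corresponding values as well as corresponding attributes. Jaroszewicz, Ivantysynova and Scheffer [11] handle unknown codes with the *permuted Euclidean distance*, which compares two attributes under the best permutation of their values. They find this permutation by sorting frequencies, and they bound the sample size needed to rank pairs of attributes.

Permutations chosen for one attribute at a time need not translate records. Suppose that two uniformly distributed binary attributes always agree in one stream and always disagree in the other. The identity is a perfect value mapping for each attribute, but it turns every record into one that never occurs.

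We therefore ask for the sample size that guarantees a good translation of *whole records*. We measure the error in total variation, which bounds the change in the selectivity of every selection query. An additive Euclidean guarantee would say little here: two flat distributions on $N$ possible records have squared distance $O(1/N)$ even when their supports are disjoint.

We answer the question up to absolute constants when an exact translation exists and no attribute dominates the schema. For fixed small $\varepsilon$ and $\delta$, the answer is $\Theta(N^{2/3}n^{1/3})$. Two attributes with $n$ values each take $\Theta(n^{5/3})$ records, whereas learning their joint distribution takes $\Theta(n^2)$. For Boolean attributes, finding the whole translation costs only a constant factor more than checking a given one.

The usual route to a simultaneous guarantee, also taken in [11], is a union bound. For our problem it loses an unbounded factor, even with an optimal test for each translation. We remove the loss by using the candidates that survive a first test to reduce the noise in a second one.

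Section 2 reviews earlier work, and Section 3 defines the problem. Section 4 gives the algorithm, and Section 5 the combinatorial theorem behind it. Section 6 presents the lower bounds, and Section 7 summarizes. The proofs are in the appendices.

## 2. Related work

Kang and Naughton [12] use dependencies between attributes to match schemas with opaque names and values. Jaiswal, Miller and Mitra [10] optimize value mappings together with the attribute matching. Both works propose matching methods and evaluate them empirically.

Checking one translation is the problem of closeness testing [1,4]. Diakonikolas, Gouleakis, Kane, Peebles and Price [7, Theorem 1.2] prove that
$$\Theta\left(\frac{N^{2/3}\log^{1/3}(1/\delta)}{\varepsilon^{4/3}}+\frac{\sqrt{N\log(1/\delta)}+\log(1/\delta)}{\varepsilon^2}\right)\tag{1}$$
samples are necessary and sufficient to distinguish equal from $\varepsilon$-far distributions on $N$ points with error probability $\delta$. Running their test for every translation on one sample, with error probability $\delta/|G|$, gives the best earlier bound that we know for our problem. We call this the *baseline*. Our first test uses their statistic. The weights in our second test adapt the flattening idea of Diakonikolas and Kane [8].

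For a single attribute, the sorted distribution can be learned to constant accuracy from $O(n/\log n)$ samples [16]. Canonne and Wimmer [3] test equality to a known distribution under the promise that the unknown one is a relabeling of it. Wu, Xu and Yu [17] show that correlation $\rho$ between two unlabeled Gaussian-weighted graphs becomes detectable at $\rho^2\sim4\log n/n$. The term $\sqrt{N\log|G|}/\varepsilon^2$ in our bound is the analogue of their threshold. Dan [6] compares populations of unaligned random graphs. In our setting, both distributions are unknown and arbitrary.

Our hard instances combine the heavy and light cells of [1,4,8] with the random signs of [13]. One step uses the second-moment calculation for spiked matrices (see [14]). Section 5 concerns a form of list recovery, for which entropy methods have also been used in coding theory [2]. Our count of rare values follows the entropy argument of [9].

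## 3. Record-level schema matching

A schema has $d\ge2$ categorical attributes with domain sizes $n=n_1\ge n_2\ge\dots\ge n_d\ge2$. The possible records, or *cells*, form the set $\mathcal X=[n_1]\times\dots\times[n_d]$ of size $N$. Two streams supply independent records from unknown distributions $P=(p_x)$ and $Q=(q_x)$ on $\mathcal X$.

We write $\Lambda=\log_2N$, so that $d\le\Lambda$. Logarithms without a subscript are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Definition 1. Matching.** *A matching $g$ consists of a permutation $\sigma$ of the attributes with $n_{\sigma(i)}=n_i$, and a permutation $\pi_i$ of each $[n_i]$. It translates $x$ into the cell $gx$ with $(gx)_{\sigma(i)}=\pi_i(x_i)$. Its error is*
$$\Delta(g)=\frac12\sum_x|p_x-q_{gx}|.$$
*It is exact if $\Delta(g)=0$, and $\varepsilon$-accurate if $\Delta(g)\le\varepsilon$.*

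The matchings form a group $G$ of permutations of $\mathcal X$, and
$$\log N\le\log|G|\le\sum_in_i\log n_i+d\log d\le n\Lambda^2.\tag{2}$$

**Definition 2. Search and Decision.** *An algorithm solves the search problem if, whenever an exact matching exists, it returns an $\varepsilon$-accurate matching with probability at least $1-\delta$. It solves the decision problem if, with probability at least $1-\delta$, it answers "yes" when an exact matching exists and "no" when no matching is $\varepsilon$-accurate. Its sample size is the maximum number of records that it draws from either stream.*

The assumption of an exact matching is the population version of the benchmark in [11], where two random halves of one database are matched.

**Definition 3. No Dominant Attribute.** *A schema has no dominant attribute if $N/n\ge\min\{\sqrt N,\Lambda^{40}\}$.*

Every schema with $n_1=n_2$ qualifies. Under this condition, (2) gives $\log|G|=o(N)$, uniformly over schemas. Our target sample size is
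$$m^*=\frac{N^{2/3}\kappa^{1/3}}{\varepsilon^{4/3}}+\frac{\sqrt{N\log(|G|/\delta)}+\log(1/\delta)}{\varepsilon^2},\qquad\kappa=n+\log(1/\delta).\tag{3}$$

## 4. Schema matching algorithm

The noise that limits a closeness test comes from cells that are expected to occur about once. There can be many of them, and their own counts are too small to tell them apart from the other cells.

Suppose that a first test has left a set of candidate matchings. If the candidates send a cell to many different cells, these typically have similar probabilities. Their pooled counts then show whether the cell is noisy, and we can lower its weight. If instead the candidates send each cell of a region to few places, then they have few distinct restrictions to that region. A union bound over these restrictions is cheap. The algorithm in Table 1 exploits both effects.

**Table 1. Matching with pooled weights**

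> **Input:** two streams and parameters $\varepsilon,\delta$.
>
> **Let** $m=\lceil C_0m^*\rceil$, $K=\log(10|G|/\delta)$, $s=C_1\sqrt{mK}$ and $k=\lfloor\min\{N/m,\Lambda^2\}\rfloor$. Here $C_0,C_1,N_0$ are large absolute constants. A *batch* is a fresh sample whose size is Poisson with mean $m$. Abort if a batch size exceeds $2m$.
>
> 1. **If** $N<N_0$, $m>N$ or $\delta<1/|G|$, **return** the matchings accepted by the baseline.
>
> 2. Draw two batches from each stream. Let their cell counts be $X,X'$ for $P$ and $Y,Y'$ for $Q$. **Let** $\mathcal C$ be the set of $g$ with
> $$U_g:=\sum_x\big(|X_x-Y_{gx}|+|X'_x-Y'_{gx}|-|X_x-X'_x|-|Y_{gx}-Y'_{gx}|\big)\le s.$$
> **If** $\mathcal C$ is empty, **return** it.
>
> 3. Apply Theorem 2 to $\mathcal C$ and $k$, obtaining lists $L(x)$ and numbers $\theta_x$. Draw a batch from $Q$. **Let** $F_x$ be the number of cells of $L(x)$ that occur in it, and put $w_x=1/(\theta_x+F_x)$.
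>
> 4. Draw two batches from each stream. Let $I,I'$ (for $P$) and $J,J'$ (for $Q$) indicate which cells occur. **Return** all $g\in\mathcal C$ with
> $$Z_g:=\sum_xw_x(I_x-J_{gx})(I'_x-J'_{gx})\le\frac{\varepsilon^2m^2}{120N}.$$

**Theorem 1.** *Let the schema have no dominant attribute, and let $0<\varepsilon<1$ and $0<\delta\le1/10$. The algorithm in Table 1 has sample size $O(m^*)$. For all $P$ and $Q$, with probability at least $1-\delta$, its output contains every exact matching and only $\varepsilon$-accurate matchings. It therefore solves both the search and the decision problem.*

Appendix A contains the proof. Table 2 compares the bound with the baseline. The lower bounds in its last column come from Section 6.

**Table 2. Sample sizes for fixed small $\varepsilon$ and $\delta$**

| Schema | Checking one matching | Baseline | Search or decision |
|---|---|---|---|
| 2 attributes, $n$ values each | $\Theta(n^{4/3})$ | $O(n^{5/3}\log^{1/3}n)$ | $\Theta(n^{5/3})$ |
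| $d$ Boolean attributes | $\Theta(2^{2d/3})$ | $O(2^{2d/3}(d\log d)^{1/3})$ | $\Theta(2^{2d/3})$ |
| $d$ attributes, $n$ values each | $\Theta(n^{2d/3})$ | $O(n^{2d/3}(dn\log n+d\log d)^{1/3})$ | $\Theta(n^{(2d+1)/3})$ |

## 5. Families of matchings

This section shows that matchings which offer few translations for each cell have few restrictions, however many attributes there are. We treat attribute permutations and value permutations in separate lemmas, and then combine them. Throughout, $N$ exceeds a sufficiently large absolute constant.

**Lemma 1.** *If $h\in G$ fixes at least $\beta N>0$ cells, then it moves at most $2\log_2(1/\beta)$ attributes. Moreover, $\mathbb E\,2^{\operatorname{dist}(x,hx)}\le\beta^{-2}$, where $x$ is a uniform cell and $\operatorname{dist}$ is the Hamming distance.*

### 5.1. Attribute permutations

**Definition 4. Confined Family.** *Let $A\subseteq\mathcal X$ have density $\alpha=|A|/N\ge\Lambda^{-2}$, and let $1\le b\le\Lambda^2$ be an integer. A family $\mathcal C\subseteq G$ is $b$-confined on $A$ if there are lists $L(x)$ of at most $b$ cells such that each $g\in\mathcal C$ has $gx\notin L(x)$ for at most $\Lambda^{-5}|A|$ cells $x\in A$. We then write $\ell=\log_2(2b/\alpha)$.*

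**Lemma 2.** *The members of a family that is $b$-confined on $A$ use at most $\exp(C\ell^2)$ attribute permutations.*

### 5.2. Value permutations

**Lemma 3.** *If $\mathcal C$ is $b$-confined on $A$, then there is a set $A'\subseteq A$ with $|A\setminus A'|\le\Lambda^{-2}|A|$ to which the members of $\mathcal C$ have at most $\exp(Cn\ell^2)$ distinct restrictions.*

### 5.3. Arbitrary families

An arbitrary family is handled by sorting the cells according to their number of translations.

**Theorem 2.** *Let $\mathcal C\subseteq G$ be nonempty, and let $1\le k\le\Lambda^2$ be an integer. There exist*

- *members $g_1,\dots,g_T\in\mathcal C$ with $T\le\Lambda^9$, and nonempty lists $L(x)\subseteq\{g_1x,\dots,g_Tx\}$ of size at most $k$;*
- *numbers $\theta_x\ge1$ with $\sum_x\theta_x\le4N$;*
- *a partition of $\mathcal X$ into a part $A_*$ and parts $A_j$, indexed by some integers $j\ge0$, with numbers $R_*=k$ and $\max\{2,2^j\}\le R_j<k$,*

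*such that*

1. *$\theta_x|L(x)|\ge R_j$ for all $x\in A_j$, including the case $j=*$;*
2. *for $j\ne*$, the members of $\mathcal C$ have at most $\exp(Cn\log^2R_j)$ distinct restrictions to $A_j$.*

On $A_j$, pooling reduces the variance bound by a factor $R_j$, while the logarithm of the number of restrictions grows only like $n\log^2R_j$. The errors of the parts are therefore summable. Appendix B proves the lemmas and the theorem.

## 6. Hard instances

We now show that no algorithm improves on (3).

**Theorem 3.** *Let the schema have no dominant attribute, and let $0<\varepsilon\le1/4000$ and $0<\delta\le1/10$.*

1. *Every algorithm for the search problem has sample size $\Omega(m^*)$.*
2. *Every algorithm for the decision problem has sample size*
$$\Omega\Big(N^{2/3}\big(\sqrt{n_1n_2}+\log(1/\delta)\big)^{1/3}\varepsilon^{-4/3}\Big).$$

Appendix C contains the proof. The second bound matches Theorem 1 when $n_2=\Theta(n_1)$ and $m^*$ has the order of its first term. The latter holds, for instance, for fixed $\varepsilon$ and $\delta$.

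The instances that force the first term of (3) leave very little unknown. The values of the largest attribute are grouped into known pairs, and the only question is which pairs have been swapped. When the first term dominates, these $\lfloor n/2\rfloor$ bits are as expensive as the entire matching. For the subgroup $H$ of such swaps, the baseline factor $\log^{1/3}|H|$ is thus necessary. The saving in Theorem 1 depends on the structure of $G$ and does not hold for all permutation groups.

In the instances for the decision problem, every single attribute has the same distribution in both streams, whether or not an accurate matching exists. The permuted Euclidean distance reports a perfect match in both cases.

## 7. Conclusion

For schemas without a dominant attribute, we have determined the number of records needed to find an accurate matching when an exact one exists. (a) At fixed accuracy and confidence, the price of unknown names is the cube root of the largest domain size, for any number of attributes. (b) The number of matchings enters only the $\varepsilon^{-2}$ term, where it is unavoidable. (c) When the two largest domains are comparable, deciding whether a matching exists is as hard as finding one, again at fixed accuracy and confidence.

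These are results about sample size. The algorithm enumerates $G$, and its constants are far too large for practice. We have not settled efficient algorithms, schemas with a dominant attribute, streams that match only approximately, or the decision problem outside the range stated in Section 6.

## Appendix A. Proof of Theorem 1

### The baseline cases

By (1), and since $\log|G|=O(N)$, the baseline uses $O(m^*+N^{2/3}K^{1/3}\varepsilon^{-4/3})$ records. If $N<N_0$ or $\delta<1/|G|$, then $K=O(\kappa)$. If $m>N$, then
$$N^{2/3}K^{1/3}\varepsilon^{-4/3}=N^{1/3}\big(\sqrt{NK}/\varepsilon^2\big)^{2/3}=O(m).$$
The theorem follows in all three cases.

From now on $N\ge N_0$, $m\le N$ and $K\le3n\Lambda^2$. The sample size is at most $10m$. Since $m\ge N^{2/3}n^{1/3}$ and $N/n\ge\Lambda^{40}$, we have $K/m\le3\Lambda^{-24}$. As $kT\le\Lambda^{11}$, it follows that
$$T\sqrt{mK}=o(m/k),\qquad Ts=o(m/k),\qquad K=o(m/k),\tag{4}$$
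uniformly as $N\to\infty$. The second term of (3) also gives
$$m\ge m^2/N\ge C_0^2K/(4\varepsilon^4).\tag{5}$$

We use the following concentration bound. Let $f$ be a function of independent Poisson counts of total mean $M$, and suppose that changing one count by one changes $f$ by at most $B$. For $1\le u\le M$, with probability at least $1-e^{-u}$,
$$|f-\mathbb Ef|\le CB\sqrt{Mu}.\tag{6}$$
To see this, condition on the total count, which is within $C\sqrt{Mu}$ of $M$ except with probability $e^{-u}/2$. The records are then independent, and McDiarmid's inequality applies with differences $2B$. The conditional mean is $B$-Lipschitz in the total count, so it is within $CB\sqrt{Mu}$ of $\mathbb Ef$.

### The candidates

Put $\lambda_x=mp_x$, $\mu_y=mq_y$, $a_x=1-e^{-\lambda_x}$ and $b_y=1-e^{-\mu_y}$. Note that $\sum_xa_x\le m$. The identity $|X-Y|=\sum_{i\ge0}|1_{X>i}-1_{Y>i}|$ gives $\mathbb EU_g=2D(g)$, where
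$$D(g)=\sum_x\sum_{i\ge0}\big(\Pr[X_x>i]-\Pr[Y_{gx}>i]\big)^2.$$
By (6), for a suitable $C_1$, all $g$ satisfy $|U_g-2D(g)|\le s$ except with probability $\delta/10$. Fix such an outcome of Step 2. Every exact matching lies in $\mathcal C$. Keeping only the terms with $i=0$, we also obtain
$$\sum_x(a_x-b_{gx})^2\le D(g)\le s\qquad(g\in\mathcal C).\tag{7}$$

We claim that
$$g\in\mathcal C,\ \ \Delta(g)>\varepsilon\quad\Longrightarrow\quad\sum_x|a_x-b_{gx}|\ge\varepsilon m/e.\tag{8}$$
Consider a cell with $\lambda_x+\mu_{gx}\ge1$, and let $z=\lceil2(\lambda_x+\mu_{gx})\rceil\le3(\lambda_x+\mu_{gx})$. The derivative of $t\mapsto\mathbb E\min\{\operatorname{Poi}(t),z\}$ is $\Pr[\operatorname{Poi}(t)<z]$. By Markov's inequality, this is at least $1/2$ for $t\le z/2$. Hence
$$\Big|\sum_{i<z}\big(\Pr[X_x>i]-\Pr[Y_{gx}>i]\big)\Big|\ge\tfrac12|\lambda_x-\mu_{gx}|.$$
By Cauchy–Schwarz, the cell contributes at least $(\lambda_x-\mu_{gx})^2/(12(\lambda_x+\mu_{gx}))$ to $D(g)$.

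A second application of Cauchy–Schwarz bounds the sum of $|\lambda_x-\mu_{gx}|$ over these cells by $\sqrt{24ms}$. By (5), this is at most $\varepsilon m$ for large $C_0$. The sum over all cells exceeds $2\varepsilon m$, and the remaining cells satisfy $|a_x-b_{gx}|\ge|\lambda_x-\mu_{gx}|/e$. This proves (8).

### The weights

Each pair $(x,y)$ with $y\in L(x)$ has the form $(x,g_tx)$. Thus each $y$ belongs to at most $T$ lists, and (7) gives
$$\sum_x\sum_{y\in L(x)}(a_x-b_y)^2\le Ts.\tag{9}$$
From $b_y\le a_x+1/k+k(a_x-b_y)^2$ we get
$$\mathbb E\sum_xF_x\le km+N+kTs\le2N+o(N).$$

For each part, including $j=*$, let $V_j=\sum_{x\in A_j}w_x^2a_x^2$. A sum $F$ of independent indicators satisfies
$$\mathbb E\frac1{1+F}=\int_0^1\mathbb E\,t^F\,dt\le\int_0^1e^{-(1-t)\mathbb EF}\,dt\le\frac1{\mathbb EF}.$$
Also $w_x^2\le1/(\theta_x(1+F_x))$. So if $b_y\ge a_x/2$ for all $y\in L(x)$, then
$$\mathbb E\,w_x^2a_x^2\le\frac{2a_x}{\theta_x|L(x)|}\le\frac{2a_x}{R_j}.$$
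Otherwise, $w_x^2a_x^2\le4(a_x-b_y)^2$ for some $y\in L(x)$. By (9), $\mathbb EV_j\le2m/R_j+4Ts$.

Changing one count in Step 3 changes $\sum_xF_x$ and each $V_j$ by at most $T$. Apply (6) with $u=K$ to these at most $\log_2k+3\le|G|$ functions, and use (4) and $R_j\le k$. Except with probability $\delta/10$,
$$\sum_x\frac1{w_x}\le7N\qquad\text{and}\qquad V_j\le\frac{3m}{R_j}\ \text{ for every part.}\tag{10}$$
Fix such an outcome of Step 3.

### The final test

We have $\mathbb EZ_g=\sum_xw_x(a_x-b_{gx})^2$, which vanishes for exact $g$. If $g\in\mathcal C$ and $\Delta(g)>\varepsilon$, then (8), (10) and Cauchy–Schwarz give
$$\mathbb EZ_g\ge\frac{\varepsilon^2m^2}{7e^2N}>\frac{\varepsilon^2m^2}{60N}.\tag{11}$$

For a fixed $g\in\mathcal C$, the terms of $Z_g$ are independent and lie in $[-1,1]$. Their sum over $A_j$ depends on $g$ only through its restriction to $A_j$. By (4), (7) and (10), the variance of this sum is at most
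$$\sum_{x\in A_j}w_x^2(a_x+b_{gx})^2\le8V_j+2s\le25m/R_j.$$
For $u\le2K$ we have $u\le m/R_j$ by (4). Bernstein's inequality then bounds the deviation of the sum by $C\sqrt{mu/R_j}$, except with probability $2e^{-u}$.

On $A_*$ take $u=K$. On any other part, let $M_j$ be the number of restrictions and take $u=\log(10M_j/\delta)+j$. This is at most $2K$, and by Theorem 2 it is at most $C\kappa\log^2R_j$. The failure probabilities, summed over all parts and restrictions, are at most $\frac\delta5(1+\sum_{j\ge0}e^{-j})<0.6\delta$.

Outside these events, every $g\in\mathcal C$ satisfies
$$|Z_g-\mathbb EZ_g|\le C\sqrt{\frac{mK}k}+C\sqrt{m\kappa}\sum_{j\ne*}\frac{\log R_j}{\sqrt{R_j}}\le C\Big(m\sqrt{K/N}+\sqrt{m\kappa}\Big).$$
The last step uses $R_j\ge2^j$ and $K/k\le2mK/N+6n$. By (3), the right side is at most $C(C_0^{-1}+C_0^{-3/2})\varepsilon^2m^2/N$, with $C$ independent of $C_0$. For large $C_0$, this is below the threshold of Step 4. In view of (11), all exact matchings are returned, and all matchings with error above $\varepsilon$ are rejected.

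The algorithm aborts with probability at most $9e^{-m/3}\le\delta/10$. The total failure probability is therefore below $\delta$. □

## Appendix B. Proof of Theorem 2

**Proof of Lemma 1.** Let $h$ move $t$ attributes. For an attribute $i$ that stays in place, let $e_i$ be the fraction of its values that $h$ changes. A uniform cell is unchanged along an attribute cycle of length $l\ge2$ with probability at most $2^{-(l-1)}\le2^{-l/2}$. Different cycles involve independent coordinates, so $\beta\le2^{-t/2}\prod_i(1-e_i)$. This bounds $t$, and
$$\mathbb E\,2^{\operatorname{dist}(x,hx)}\le2^t\prod_i(1+e_i)\le\beta^{-2}.\qquad\square$$

**Proof of Lemma 2.** Take any $b+1$ members of the family. For at least half of the cells of $A$, all their images lie in the list, and so two of them coincide. Some two of these members therefore agree on at least $\alpha N/(b(b+1))\ge4^{-\ell}N$ cells.

Choose a maximal subfamily whose members pairwise agree on fewer than $4^{-\ell}N$ cells. It consists of at most $b$ *centers*, and every member agrees with some center on at least $4^{-\ell}N$ cells. Fix a center $g_0$, and let $\mathcal H$ consist of the maps $g_0^{-1}g$ for the members $g$ assigned to it. By Lemma 1, each $h\in\mathcal H$ moves at most $4\ell$ attributes.

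Let $U$ be the set of attributes moved by some $h\in\mathcal H$, and let $r=\lceil100b\ell\rceil$. We show that $|U|<2r$. The lemma follows, since there are then at most $b(1+4r^2)^{4\ell}\le\exp(C\ell^2)$ attribute permutations.

Suppose that $|U|\ge2r$. For each $i\in U$, choose $h_i\in\mathcal H$ that sends some attribute $i'\ne i$ to $i$. The edges $\{i',i\}$ form a multigraph on $U$ in which each component has exactly one cycle, of length at least two. Deleting one edge per cycle leaves a forest with at least $r$ edges. Keep $r$ of them, and let $S$ be the set of their indices $i$.

Let $x$ be uniform on $\mathcal X$. We bound three probabilities.

1. The events $(h_ix)_i\ne x_i$, for $i\in S$, are independent and have probabilities $1-1/n_i\ge1/2$. This follows by exposing the coordinates of each tree outward from a root. By Hoeffding's inequality, fewer than $r/4$ of them occur with probability at most $e^{-r/8}\le\alpha/8$.
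2. Let $z=5\ell+\log_2r+2\le15\ell$. By Lemma 1 and Markov's inequality, some $i\in S$ has $\operatorname{dist}(x,h_ix)>z$ with probability at most $r2^{4\ell-z}\le\alpha/8$.
3. The probability that $x\in A$ and $g_0h_ix\notin L(x)$ for some $i\in S$ is at most $r\Lambda^{-5}\alpha\le\alpha/2$.

Some $x\in A$ avoids all three events. For this $x$, the cells $h_ix$ take at most $b$ values, and each differs from $x$ in at most $15\ell$ attributes. Together they differ from $x$ in at least $r/4\ge25b\ell$ attributes, which is a contradiction. □

**Proof of Lemma 3.** Let $x$ be uniform on $A$, and put $\nu_i(v)=\Pr[x_i=v]$. Call the value $(i,v)$ *common* if $n_i\nu_i(v)\ge1/2$, *negligible* if $n_i\nu_i(v)<\Lambda^{-3}$, and *rare* otherwise. Let $A'$ consist of the cells of $A$ without negligible values. Then $|A\setminus A'|\le d\Lambda^{-3}|A|\le\Lambda^{-2}|A|$.

The function $\psi(t)=t\log t-t+1$ is nonnegative and exceeds $1/7$ on $[0,1/2]$. Subadditivity of entropy gives
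$$\sum_{i,v}\frac{\psi(n_i\nu_i(v))}{n_i}=\sum_i\big(\log n_i-H(x_i)\big)\le\log\frac1\alpha\le\ell.$$
So there are at most $7n\ell$ rare values.

By Lemma 2, it suffices to count the restrictions of members with a fixed attribute permutation. Among these members, keep one for each way of mapping the non-negligible values, and call the resulting family $\mathcal F$. Its size bounds the number of restrictions to $A'$. Let $g$ be uniform on $\mathcal F$, and let $W_{i,v}=\pi_i(v)$ be its value images. Then
$$\log|\mathcal F|\le H(W_{\rm common})+\sum_{(i,v)\text{ rare}}H(W_{i,v}).$$

For a fixed $x\in A$, put $\eta(x)=\Pr_g[gx\notin L(x)]$, so that $\mathbb E_x\eta(x)\le\Lambda^{-5}$. We can describe $gx$ by its position in the list, or else by an escape symbol followed by the cell. Hence
$$H(gx)\le\log(b+1)+\eta(x)\log N\le\ell+\Lambda\eta(x).\tag{12}$$
Moreover, $gx$ determines $W_{i,x_i}$ for every $i$.

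Shearer's inequality [5] states that $pH(W)\le\mathbb E_SH(W_S)$ whenever a random index set $S$, independent of $W$, contains each index with probability at least $p$. Each common value occurs in $x$ with probability at least $1/(2n)$. By (12),
$$H(W_{\rm common})\le2n(\ell+1).$$

For a rare value, averaging (12) over the cells that contain it gives
$$H(W_{i,v})\le\ell+\Lambda\,\mathbb E[\eta(x)\mid x_i=v]\le\ell+n\Lambda^4\,\mathbb E[\eta(x)1_{x_i=v}].$$
The sum over the rare values is at most $7n\ell^2+n\Lambda^4d\Lambda^{-5}\le7n\ell^2+n$. Thus $\log|\mathcal F|\le Cn\ell^2$. □

**Proof of Theorem 2.** Start with any $g_1\in\mathcal C$ and the lists $L(x)=\{g_1x\}$. Suppose that some $g\in\mathcal C$ has at least $\Lambda^{-7}N$ cells with $|L(x)|<k$ and $gx\notin L(x)$. Then select $g$, add $gx$ to the lists of these cells, and repeat. The total length of the lists starts at $N$ and never exceeds $kN$. So at most $k\Lambda^7\le\Lambda^9$ members are selected.

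Put the cells with $|L(x)|=k$ into $A_*$, with $\theta_x=1$. Divide the other cells into the nonempty levels
$$B_j=\{x:2^j\le|L(x)|<\min\{2^{j+1},k\}\}.$$
Let $\alpha_j$ be the density of $B_j$. Set $R_j=2^j+1/\alpha_j$, and $\theta_x=R_j/2^j$ on $B_j$. Then $\theta_x|L(x)|\ge R_j$ on $B_j$. At this point $\sum_x\theta_x\le N+N\sum_j2^{-j}\le3N$.

If $R_j\ge k$, add $B_j$ to $A_*$. Otherwise $\alpha_j>1/k\ge\Lambda^{-2}$. The stopping rule then shows that $\mathcal C$ is $\min\{2^{j+1},k\}$-confined on $B_j$, with
$$\ell\le\log_2(4\cdot2^j/\alpha_j)\le2\log_2R_j.$$
Let $A_j\subseteq B_j$ be the set given by Lemma 3. Move the cells of $B_j\setminus A_j$ to $A_*$, and reset their $\theta_x$ to $k$. Over all levels, this adds at most $k\Lambda^{-2}N\le N$ to $\sum_x\theta_x$. All the required properties now hold. □

## Appendix C. Proof of Theorem 3

Let an algorithm have sample size $m$. For two laws $f,f'$, write $\operatorname{BC}=\sum\sqrt{ff'}$, which is multiplicative over independent components. We use three standard facts [15, Chapter 2]:

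- $\operatorname{TV}^2\le1-\operatorname{BC}^2$;
- $4\operatorname{TV}^2\le\chi^2$;
- the two error probabilities of a test sum to at least $1-\operatorname{TV}\ge\operatorname{BC}^2/2$.

First consider distributions on two cells that differ only in the first attribute. For search, give $P$ the probabilities $\frac12\pm2\varepsilon$, and let $Q$ be $P$ or its swap. No matching is $\varepsilon$-accurate in both cases. For decision, let $P$ be uniform on the two cells, and let $Q$ be uniform or have probabilities $\frac12\pm2\varepsilon$. In either problem, the algorithm distinguishes two coins with $\operatorname{BC}\ge1-C\varepsilon^2$. Therefore
$$m\ge c\log(1/\delta)/\varepsilon^2.\tag{13}$$

Fix a small absolute constant $c_1$. If $\log(1/\delta)\ge c_1N$, then (13) is $\Omega(m^*)$, and both claims follow. So assume that $\log(1/\delta)<c_1N$. In particular, $N$ is large.

### Random instances

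Let $\rho=2000\varepsilon\le1/2$ and $\lambda=C_2m/N$, where $C_2$ is a large constant. For $t\in\{0,1,2\}$, group the values of each of the first $t$ attributes into pairs $\{1,2\},\{3,4\},\dots$, possibly leaving one value over. A *block* consists of the $2^t$ cells given by a pair in each of these attributes and a single value in every other attribute. The blocks cover at least $(2/3)^tN$ cells. Put $\phi(x)=(-1)^{x_1+\dots+x_t}$.

Let $\omega=\lambda$ if $t\ge1$ and $\lambda\le1/2$, and let $\omega=0$ otherwise. Independently, each block is *heavy* with probability $\omega$ and *light* otherwise, and it receives a uniform sign $\xi$. Define
$$\lambda_x=\begin{cases}1&\text{in a heavy block},\\ \lambda(1+\rho\xi\phi(x))&\text{in a light block},\\ \lambda&\text{outside the blocks}.\end{cases}$$
Let $P$ be proportional to these intensities. For $t=2$, define $\lambda'_x$ and $P'$ by redrawing the signs and keeping the heavy blocks. This does not change the total intensity.

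**Lemma 4.** *Except with probability $\delta/2$, the following hold. For $t\le1$, every $h\in G$ that moves at least $N/20$ block cells satisfies $\frac12\sum_x|p_x-p_{hx}|>\varepsilon$. For $t=2$, no matching between $P$ and $P'$ is $\varepsilon$-accurate.*

**Proof.** Let $t\le1$ and fix such an $h$. Count the moved block cells with $|\lambda_x-\lambda_{hx}|\ge\rho\lambda$. If $x$ and $hx$ share a block, then $x$ is counted whenever that block is light. Otherwise, given a light block and any value of $\lambda_{hx}$, at least one of the two signs makes $x$ count. Each moved block cell is thus counted with probability at least $1/4$, and the mean count is at least $N/80$.

For $t=2$, fix any $h$ and count the block cells with $|\lambda_x-\lambda'_{hx}|\ge\rho\lambda$. The two sets of signs are independent, so the same argument gives a mean of at least $N/9$.

In both cases, the random choices of one block affect at most eight of the indicators. By McDiarmid's inequality, the count is at least $N/160$ except with probability $e^{-cN}$. As $\log|G|=o(N)$, this holds for all relevant $h$ at once, with a smaller $c$.

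By a Chernoff bound on the number of heavy blocks, the total intensity is at most $4\lambda N$ except with probability $e^{-c\lambda N}$. The distances are then at least $\rho/1280>\varepsilon$. The failure probabilities sum to at most $\delta/2$, by (13) and the choice of $c_1$ and $C_2$. □

We observe independent Poisson counts with the given intensities in each stream. The total intensity is always at least $\lambda N/2=C_2m/2$. By (13), the counts supply $m$ records from each stream except with probability $\delta/2$. We run the algorithm on these records in random order, and use a default answer if there are too few. With probability at least $1-2\delta$, the answer is correct and the conclusion of Lemma 4 holds.

### The term containing $\log|G|$

Take $t=0$. Let $g$ be uniform on $G$, and set $q_{gx}=p_x$. Let $\hat g$ be the output, and let $E$ be the event that $g^{-1}\hat g$ fixes more than $N/2$ cells. By Lemma 4, $\Pr[E]\ge1/2$.

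A matching that fixes more than $N/2$ cells moves no attribute, by Lemma 1. Each of its permutations $\pi_i$ fixes at least $r_i=\lfloor n_i/2\rfloor+1\ge2$ values. A uniform permutation does so with probability at most $1/r_i!$. Since $n_i!\le(2r_i)!\le4^{r_i}(r_i!)^2\le(r_i!)^6$, such matchings form at most a $|G|^{-1/6}$ fraction of $G$.

Consider the reference experiment in which all counts are independent $\operatorname{Poi}(\lambda)$ variables, independent of $g$. There, $E$ has probability at most $|G|^{-1/6}$. In the real experiment, given $g$, the $N$ pairs of counts at $(x,gx)$ are independent. Relative to the reference, each pair has
$$1+\chi^2=\mathbb E_{\xi,\xi'}\,e^{2\lambda\rho^2\xi\xi'}=\cosh(2\lambda\rho^2).$$
Its Kullback–Leibler divergence is therefore at most $\log\cosh(2\lambda\rho^2)\le2\lambda^2\rho^4$. Data processing applied to $E$ gives
$$2N\lambda^2\rho^4\ge\tfrac1{12}\log|G|-\log2.$$
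Hence every search algorithm has
$$m\ge c\sqrt{N\log|G|}/\varepsilon^2.\tag{14}$$

### The information in one block

Let $t\in\{1,2\}$, and let the streams share their heavy blocks. Within a block, the two totals over the cells with $\phi=1$ and $\phi=-1$ in each stream are sufficient statistics. Let $f_+$ be the law of these four totals when the signs in the two streams are equal, and $f_-$ their law when the signs are opposite. Independent signs give $f_0=(f_++f_-)/2$. Put
$$\gamma=\sum\frac{(f_+-f_0)^2}{f_0}\le1.$$
Writing $f_\pm=f_0(1\pm z)$ with $|z|\le1$, we find, for signs $\tau,\tau'$,
$$\sum\frac{f_\tau f_{\tau'}}{f_0}=1+\tau\tau'\gamma,\qquad\operatorname{BC}(f_+,f_-)\ge1-\gamma,\qquad\operatorname{BC}(f_+,f_0)\ge1-\gamma.\tag{15}$$

**Lemma 5.** $\gamma\le C\rho^4\min\{\lambda^2,\lambda^3\}$.

**Proof.** Let $\bar\lambda=2^{t-1}\lambda$ and $\nu_\pm=\operatorname{Poi}(\bar\lambda(1\pm\rho))\otimes\operatorname{Poi}(\bar\lambda(1\mp\rho))$. Put $\nu=(\nu_++\nu_-)/2$ and $\eta=(\nu_+-\nu_-)/2$. Then
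$$f_+-f_0=(1-\omega)\,\eta\otimes\eta,\qquad f_0\ge(1-\omega)\,\nu\otimes\nu,$$
and
$$|\eta(i,j)|=\nu(i,j)\tanh\big(|i-j|\operatorname{artanh}\rho\big)\le\rho|i-j|\,\nu(i,j).$$
The outcome $(i,j,i',j')$ therefore contributes at most
$$\rho^4(i-j)^2(i'-j')^2\,\nu(i,j)\,\nu(i',j')\tag{16}$$
to $\gamma$. Summing gives $\gamma\le\rho^4(2\bar\lambda+4\bar\lambda^2\rho^2)^2$. This is $O(\rho^4\lambda^2)$ if $\lambda\rho^2\le1$, and otherwise $\gamma\le1\le\rho^4\lambda^2$. The case $\lambda>1/2$ follows.

Now let $\lambda\le1/2$, so that $\omega=\lambda$. On each of the four outcomes with $i+j=i'+j'=1$, heavy blocks ensure $f_0\ge e^{-8}\lambda$, while $|f_+-f_0|\le(\rho\bar\lambda)^2$. These outcomes contribute $O(\rho^4\lambda^3)$.

Any other contributing outcome has $i+j\ge2$ or $i'+j'\ge2$. With $S\sim\operatorname{Poi}(2\bar\lambda)$, (16) bounds their total by
$$2\rho^4\,\mathbb E[S^21_{S\ge2}]\,\mathbb E[S^2]=O(\rho^4\lambda^3).\qquad\square$$

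### The search problem

Take $t=1$ and $n'=\lfloor n/2\rfloor$. For $\tau\in\{\pm1\}^{n'}$, let $g_\tau$ swap the pairs $u$ with $\tau_u=-1$, and let $Q$ be the image of $P$ under $g_\tau$. The blocks are independent, and the $N/n$ blocks of pair $u$ have law $f_{\tau_u}$.

Estimate $\tau_u$ by the choice that agrees with the output $\hat g$ on more of the $2N/n$ cells of pair $u$. A wrong estimate implies at least $N/n$ disagreements between $\hat g$ and $g_\tau$ on these cells. By Lemma 4, with probability at least $1-2\delta$, fewer than $n/20\le0.15n'$ estimates are wrong.

The expected fraction of wrong estimates is thus at most $0.35$. Averaging over $\tau$ and $u$, we find two sign vectors that differ in one position and whose data laws have total variation at least $0.3$. By (15),
$$0.09\le1-(1-\gamma)^{2N/n}\le2\gamma N/n,$$
so $N\gamma\ge cn$.

A majority vote on the estimates distinguishes the two constant sign vectors, with each error probability at most $2\delta$. There are at most $N/2$ blocks, so (15) gives $(1-\gamma)^N\le8\delta$. Since $\delta\le1/10$, this implies
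$$N\gamma\ge c\log(1/\delta)\tag{17}$$
when $\gamma\le1/2$. For $\gamma>1/2$, (17) follows from $\log(1/\delta)<c_1N$.

Lemma 5 now yields $N\rho^4\lambda^3\ge c\kappa$ and $N\rho^4\lambda^2\ge c\log(1/\delta)$. That is,
$$m\ge cN^{2/3}\kappa^{1/3}\varepsilon^{-4/3}\qquad\text{and}\qquad m\ge c\sqrt{N\log(1/\delta)}/\varepsilon^2.$$
Together with (13) and (14), this proves the first claim.

### The decision problem

Take $t=2$. In the "no" experiment, let $Q=P'$, so that every block has law $f_0$. In the "yes" experiment, obtain $Q$ from $P$ by swapping the pairs of the first two attributes according to uniform signs $\tau_u$ and $\tau'_v$. Given these signs, the $N/(n_1n_2)$ blocks belonging to the pairs $(u,v)$ have law $f_{\tau_u\tau'_v}$.

The algorithm errs with probability at most $2\delta$ in each experiment. Their data laws therefore have total variation at least $0.6$.

Let $a=\gamma N/(n_1n_2)$, and let $S,S'$ be independent sums of $\lfloor n_1/2\rfloor$ and $\lfloor n_2/2\rfloor$ uniform signs. We expand the second moment of the likelihood ratio over two independent copies of the swaps. By (15), the inequality $1+y\le e^y$ and the subgaussian bound for sums of signs,
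$$1+\chi^2(\text{yes}\,\|\,\text{no})\le\mathbb E\,e^{aSS'}\le\mathbb E\,e^{a^2n_1S'^2/2}\le(1-a^2n_1n_2)^{-1/2},$$
provided that $a^2n_1n_2<1$. If $a^2n_1n_2\le1/2$, the total variation would be at most $\frac12(\sqrt2-1)^{1/2}<0.6$. Hence $N\gamma\ge\sqrt{n_1n_2/2}$.

The algorithm also distinguishes $Q=P$ from $Q=P'$, with each error probability at most $2\delta$. The bound on $\operatorname{BC}(f_+,f_0)$ in (15) gives (17) again. By Lemma 5,
$$N\rho^4\lambda^3\ge c\big(\sqrt{n_1n_2}+\log(1/\delta)\big),$$
which is the second claim. □
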